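# One Treatment Regime for All Probabilities and Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime that is optimal for one exceedance probability or quantile of the response can be poor for another. The optimal values trace out a survival function, $S^*$, that need not belong to any regime. We determine how closely a single regime can follow it. For any number of stages, we characterize the nondecreasing functions $g$ for which every generative model admits a randomized regime with survival function at least $g(S^*)$ at all thresholds. The answer depends on the design only through the number $K$ of treatment sequences. In particular, one regime is within $(1-1/K)^K$ of optimal at every threshold, and this constant is sharp. In the two-stage location model of Interactive $Q$-learning the sharp constant is $1/4$, and a closed-form rule attains it. Mixing threshold-optimal regimes suffices for two treatment sequences but not for three or more. Adding the randomization used in the trial always suffices. We give estimators of the resulting regimes and bound their error.

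## 1. Introduction

A dynamic treatment regime assigns treatment at each stage of care according to the history of the patient. Linn, Laber and Stefanski (2017), henceforth LLS, derived regimes that maximize the probability of exceeding a threshold (TIQ-learning) or a quantile of the response (QIQ-learning). Their analysis rests on an envelope formed by evaluating, at each threshold, the regime that is optimal there. The optimal quantiles are the quantiles of this envelope. Their simulations show that the recommended treatment can reverse for most of the population as the threshold moves.

Later work has widened the scope of these methods. Wang et al. (2018) estimate quantile-optimal regimes by direct search. Fang, Wang and Wang (2023) maximize the mean under a quantile constraint, and Lei and Qu (2026) allow several treatments and constraints on risk. In each case the target is fixed in advance. For Markov decision processes, Li, Zhong and Brandeau (2022) compute the whole optimal quantile curve, with a separate policy for each level. Randour, Raskin and Sankur (2017) give algorithms for deciding whether a given finite model can meet a given list of percentile constraints.

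A guideline, however, recommends one regime to patients who may disagree about what counts as success. We therefore ask how much of the envelope one regime can be guaranteed to deliver at all thresholds simultaneously. To our knowledge this question has not been studied. The obvious candidates give weak guarantees. A mean-optimal regime can lose almost all of the attainable probability at some threshold, equal randomization over $K$ treatment sequences can lose $1-1/K$, and the best threshold-optimal regime can lose $1/2$.

We give a necessary and sufficient condition for a guarantee to be attainable, with arbitrary baseline and interim covariates. The best additive guarantee is $1/4$ in the model of LLS and $81/256$ for general two-stage binary designs. We also identify which regimes must be mixed to attain it.

The constants have precedents in other problems. Hill and Kertz (1983) showed that $(1-1/n)^n$ is the largest advantage of a prophet over a gambler for $n$ dependent variables in $[0,1]$. The limit $1/e$ is the minimax regret of pricing without a prior (Bergemann and Schlag, 2008). The design-free form of our condition, given in Remark 2.4, parallels the calibration condition of Dawid et al. (2011). Our closed-form rule applies the fractional minimax-regret allocation of Manski (2009), with the threshold as the unknown state. The exact characterization for finite $K$ and the results on mixing are, as far as we know, new.

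## 2. Uniform Interactive $Q$-learning

Consider $T$ stages. At stage $t$, covariates $X_t\in\mathbb R^{p_t}$ are recorded and a treatment $A_t$ is chosen from $K_t$ options. The histories are $H_1=X_1$ and $H_{t+1}=(H_t,A_t,X_{t+1})$. Larger values of the final outcome $Y\in\mathbb R$ are preferred. Let $K=K_1\cdots K_T\ge 2$.

A *generative model* specifies the law of $X_1$, the law of $X_{t+1}$ given $(H_t,A_t)$, and the law of $Y$ given $(H_T,A_T)$. A *regime* $\pi$ gives probability $\pi_t(a\mid h_t)$ to treatment $a$ at history $h_t$. Write $\mathrm{pr}^\pi$ and $E^\pi$ for the induced law and expectation. Under consistency, sequential ignorability and positivity, these describe the potential outcome under $\pi$ (Robins, 1986). Define
$$
S^\pi(y)=\mathrm{pr}^\pi(Y>y),\qquad S^*(y)=\sup_\pi S^\pi(y),\qquad \Delta(\pi)=\sup_y\{S^*(y)-S^\pi(y)\}.
$$
We call $\Delta(\pi)$ the *gap* of $\pi$. Backward induction gives a deterministic regime $\pi^\lambda$ that attains $S^*(\lambda)$, which we call a TIQ regime.

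Let $\pi^R$ randomize equally among the options at every stage, and abbreviate its law and expectation to $\mathrm{pr}^R$ and $E^R$. A *mixture* draws one regime from a finite list at baseline and follows it throughout. All proofs are in Section 5.

**Lemma 2.1.**

(A) For every regime $\pi$ and Borel set $B$, $\mathrm{pr}^\pi(Y\in B)\le K\,\mathrm{pr}^R(Y\in B)$.

(B) Every mixture has the same outcome law as some regime.

(C) Let $f$ be any function. If each finite set of the inequalities $S^\pi(y)\ge f(y)$, $y\in\mathbb R$, is satisfied by some regime, then one regime satisfies all of them.

### 2.1 Attainable guarantees

A *guarantee* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$. It is *attainable* for the design $(K_1,\dots,K_T)$ if every generative model admits a regime with
$$
S^\pi(y)\ge g\{S^*(y)\}\quad\text{for all }y. \tag{1}
$$

The least favorable envelopes turn out to be moving averages of monotone functions. Let $\Theta_K$ be the set of nondecreasing functions $\theta:(-\infty,K]\to[0,\infty)$ that take finitely many values, vanish on $(-\infty,0]$, and satisfy $\int_{K-1}^K\theta\le1$. For $z>0$ define
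$$
\ell_\theta(z)=\sup\{v\le K:\theta(v)<1/z\},\qquad S_\theta(z)=\int_{\ell_\theta(z)-1}^{\ell_\theta(z)}\theta(v)\,dv,
$$
and let
$$
C_K(g)=\sup_{\theta\in\Theta_K}\int_0^\infty g\{S_\theta(z)\}\,dz .
$$
With $s_0=0$, also let
$$
B_K(g)=\sup_{0<s_1\le\cdots\le s_K\le1}\ \sum_{k=1}^K\frac{g(s_k)-g(s_{k-1})}{s_k}.
$$

**Theorem 2.2.** Let $g$ be a guarantee.

(A) $g$ is attainable if and only if $C_K(g)\le1$.

(B) Suppose $C_K(g)\le1$, and let $\pi^1,\dots,\pi^J$ be any regimes. Some mixture of these regimes and $\pi^R$ has survival function at least $g\{\max_jS^{\pi^j}(y)\}$ at every $y$.

(C) $C_K(g)\ge B_K(g)$, with equality if $g$ is convex.

Thus two binary decisions separated by arbitrary interim information permit exactly the same guarantees as one decision among four treatments. Section 3.3 shows that convexity cannot be dropped from (C).

### 2.2 Probabilities and quantiles

Let $q^\pi(\tau)=\inf\{y:S^\pi(y)\le1-\tau\}$. The optimal quantile of LLS is $y^*_\tau=\inf\{y:S^*(y)\le1-\tau\}$, and $q^\pi(\tau)\le y_\tau^*$ for every $\pi$. Put $\delta_K=(1-1/K)^K$.

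**Corollary 2.3.**

(A) Every generative model admits a regime with $\Delta(\pi)\le\delta_K$. No smaller constant has this property.

(B) Every generative model admits a regime with
$$
q^\pi(\tau+\delta_K)\ge y^*_\tau\quad\text{for all }\tau\in(0,1-\delta_K).
$$
No smaller shift has this property.

(C) The guarantee $g(s)=\gamma s^2$ is attainable if and only if $\gamma\le1/\kappa_K$, where $\kappa_1=1$ and $\kappa_{K+1}=1+\kappa_K^2/4<2$.

The first values are $\delta_2=1/4$, $\delta_3=8/27$ and $\delta_4=81/256$. Part (C) protects small probabilities, about which (A) says nothing. For $K=2$ it gives a regime with $S^\pi\ge\frac45(S^*)^2$.

**Remark 2.4.** Because $S_\theta(z)\le\min(1,1/z)$,
$$
C_K(g)\le\int_0^\infty g\{\min(1,1/z)\}\,dz.
$$
This bound ignores the design and yields the additive constant $1/e$. If $g(s)=\sum_{j=1}^J\gamma_j1(s\ge s_j)$ with $J\le K$, the bound equals $\sum_j\gamma_j/s_j$. It is then exact, as is seen by using the levels $s_j$ in $B_K(g)$.

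**Remark 2.5.** If $X_1$ has no atoms, no randomization is needed to satisfy (1) on a finite set of thresholds $y_i$. Since $\pi^R$ is a mixture of the $K$ fixed treatment sequences, Theorem 2.2(B) supplies a mixture of deterministic regimes $\pi^j$, with weights $p_j$ say. By Lyapunov's convexity theorem, the range of $X_1$ can be partitioned into sets $U_j$ with $\mathrm{pr}^{\pi^j}(Y>y_i,\,X_1\in U_j)=p_jS^{\pi^j}(y_i)$ for all $i$ and $j$. Following $\pi^j$ on $U_j$ reproduces the probabilities of the mixture.

### 2.3 The location model

LLS take $T=2$, $A_t\in\{-1,1\}$ and
$$
Y=m(H_2)+A_2c(H_2)+\epsilon, \tag{2}
$$
with $\epsilon$ independent of $(H_2,A_2)$ and having distribution function $F_\epsilon$. The rule $\pi_2^*=\mathrm{sgn}(c)$ is optimal at every threshold. Only one binary decision remains, so every guarantee with $C_2(g)\le1$ can be met.

Let $G(\cdot,\cdot\mid h,a)$ be the law of $\{m(H_2),c(H_2)\}$ given $H_1=h$ and $A_1=a$. Define
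$$
S_a(y\mid h)=1-\int F_\epsilon(y-u-|v|)\,dG(u,v\mid h,a),\qquad d(h,y)=S_1(y\mid h)-S_{-1}(y\mid h).
$$
TIQ-learning uses the sign of $d(h,\lambda)$ at one threshold. We use its two extremes, $D_\pm(h)=\sup_y\{\pm d(h,y)\}$, and set
$$
p(h)=\frac{D_+(h)}{D_+(h)+D_-(h)},\qquad \rho(h)=\frac{D_+(h)D_-(h)}{D_+(h)+D_-(h)}.
$$
If both extremes are zero, take $p(h)=1/2$ and $\rho(h)=0$.

**Lemma 2.6.** Assume (2). The regime that assigns $A_1=1$ with probability $p(h)$ and then follows $\pi_2^*$ minimizes the conditional gap
$$
\sup_y\Big\{\max_aS_a(y\mid h)-\mathrm{pr}^\pi(Y>y\mid H_1=h)\Big\}.
$$
The minimum is $\rho(h)\le1/4$. Hence this regime has $\Delta(\pi)\le E\rho(H_1)\le1/4$.

Because the bound is conditional on $H_1$, it also covers every patient-specific threshold $\lambda(H_1)$.

### 2.4 Mixtures of threshold-optimal regimes

LLS show that, under a regularity condition, the TIQ regimes come arbitrarily close to optimizing any one quantile. It is natural to expect their mixtures to suffice for the simultaneous problem. The next result shows that this holds for one binary decision and fails for every larger design.

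**Theorem 2.7.**

(A) Suppose that $K=2$, or that (2) holds and $\pi_2^*$ is used. For any finite set $\mathcal Y$, some mixture of $\{\pi^\lambda:\lambda\in\mathcal Y\}$ is within $1/4$ of $S^*$ on $\mathcal Y$.

(B) For every design with $K\ge3$, there is a model with $Y\in\{0,\dots,K+1\}$ in which every mixture of $\{\pi^\lambda:0\le\lambda<K+1\}$ has gap strictly greater than $\delta_K$. In this model the outcome law of each such $\pi^\lambda$ does not depend on how ties are broken.

By Theorem 2.2(B), adding $\pi^R$ to the list restores the constant $\delta_K$, even though $\pi^R$ uses no information about the patient.

### 2.5 Estimation

Under (2), Lemma 2.6 suggests the following algorithm, which we call Uniform Interactive $Q$-learning.

**UIQ-learning algorithm:**

UIQ.1 Obtain $\hat c$ and distributions $\hat F_\epsilon$ and $\hat G$ as in TIQ-learning. Let $\hat d$ be the plug-in estimator of $d$.

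UIQ.2 Given $h$, compute $\hat D_\pm(h)=\sup_y\{\pm\hat d(h,y)\}$ and the corresponding value $\hat p(h)$.

UIQ.3 Assign $A_1=1$ with probability $\hat p(H_1)$, and assign $A_2=\mathrm{sgn}\{\hat c(H_2)\}$. Call this regime $\hat\pi$.

For a general design, let $\pi^1,\dots,\pi^J$ be deterministic candidates, such as TIQ regimes estimated on a grid of thresholds. Suppose that an independent sample of $n$ patients was treated according to $\pi^R$.

**Mixing algorithm:**

MIX.1 For $j\ge1$, let $\hat S_j$ be the empirical survival function of the $N_j$ patients whose treatments all agree with $\pi^j$. Let $\hat S_0$ be that of all $n$ patients.

MIX.2 Choose a probability vector $(\hat w_0,\dots,\hat w_J)$ minimizing $\sup_y\{\max_{j\ge1}\hat S_j(y)-\sum_{j\ge0}w_j\hat S_j(y)\}$. This is a finite linear program.

MIX.3 Follow $\pi^R$ with probability $\hat w_0$ and $\pi^j$ with probability $\hat w_j$. Call this regime $\hat\pi^{\rm mix}$.

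### 2.6 Theoretical results

The first result uses the following assumptions, which are among those LLS impose for TIQ-learning. Convergence is in probability, for each $h$, $a$ and $h_2$.

A1. $\hat c(h_2)\to c(h_2)$.

A2. $F_\epsilon$ is continuous and $\sup_y|\hat F_\epsilon(y)-F_\epsilon(y)|\to0$.

A3. $\int|d\hat G(\cdot,\cdot\mid h,a)-dG(\cdot,\cdot\mid h,a)|\to0$.

Let $e(h)=\sup_y|\hat d(h,y)-d(h,y)|$ and $\omega(x)=\sup_y\{F_\epsilon(y+x)-F_\epsilon(y)\}$.

**Theorem 2.8.** Assume (2). With expectations taken over a new patient,
$$
\Delta(\hat\pi)\le E\min\{\rho(H_1)+2e(H_1),\ \tfrac14+e(H_1)\}+2E^R\omega\{2|\hat c(H_2)-c(H_2)|\}.
$$
Under A1–A3, $\Delta(\hat\pi)\le E\rho(H_1)+o_p(1)$.

We do not need the condition, used by LLS for quantiles, that the first-stage treatment effect is almost surely nonzero.

**Theorem 2.9.** Let $N=\min_jN_j$ and $\alpha\in(0,1)$. For any generative model, with probability at least $1-\alpha$,
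$$
\sup_y\Big\{\max_{j\ge1}S^{\pi^j}(y)-S^{\hat\pi^{\rm mix}}(y)\Big\}\le\delta_K+4\left[\frac{\log\{2(J+1)/\alpha\}}{2N}\right]^{1/2}.
$$
Each $N_j$ is binomial$(n,1/K)$. The right side is read as infinite if $N=0$.

## 3. Examples

Exact calculations show that the additive constants are sharp even for normal working models.

### 3.1 Unequal variances at the first stage

In (2), take no baseline covariates, $c=0$, $m(H_2)=X_2$ and $\epsilon\sim N(0,1)$. Let $X_2=0$ after $A_1=1$, and let $X_2\sim N(0,\sigma^2-1)$ after $A_1=-1$, where $\sigma>1$. Then $d(y)=\Phi(y/\sigma)-\Phi(y)$ is odd, so $D_+=D_-=D\le1/2$. Evaluating at $y=-\sqrt\sigma$ shows that $D\to1/2$ as $\sigma\to\infty$.

The smallest gap is $D/2\to1/4$, whereas every deterministic regime has gap $D\to1/2$. Treatment-dependent variance, the mechanism studied in the simulations of LLS, therefore already produces the worst case.

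### 3.2 Unequal variances at the last stage

Put $\beta=1-1/K$ and $s_k=b\beta^{k-1}$, where $0<b<1$. Take no covariates, and let treatment sequence $k$ produce a normal outcome with standard deviation $L^{2k}$ and mean $L^{2k}\Phi^{-1}(s_k)$. As $L\to\infty$, its probability of exceeding $\lambda_j=L^{2j-1}$ tends to $s_k1(k\ge j)$.

Give $\lambda_1,\dots,\lambda_K$ the weights whose $k$th partial sum is $\beta^{K-k}$. In the limit, every sequence has weighted exceedance probability $b\beta^{K-1}$, while the envelope has $b\beta^{K-1}(1+\beta)$. The smallest gap therefore has lower limit at least $b\delta_K$, and $b$ can be taken close to 1. In particular, letting the error variance in (2) depend on the treatments raises the sharp constant from $1/4$ to $81/256$.

### 3.3 A nonconvex guarantee

Let $K=2$, and let $g$ equal $0$, $1/8$, $3/8$ and $5/8$ on $[0,\frac14)$, $[\frac14,\frac12)$, $[\frac12,1)$ and $\{1\}$, respectively. In $B_2(g)$ it suffices to consider levels in $\{\frac14,\frac12,1\}$, and each pair of distinct levels gives the value 1. Thus $B_2(g)=1$.

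Now take two patient types, with probabilities $3/8$ and $5/8$. For the first type, one treatment gives $Y=4/3$ surely and the other gives $Y=4$ with probability $1/3$. For the second, one gives $Y=4/5$ surely and the other gives $Y=4$ with probability $1/5$. Otherwise $Y=0$.

Every regime has mean 1. The envelope equals $1$, $1/2$ and $1/4$ on $[0,\frac45)$, $[\frac45,\frac43)$ and $[\frac43,4)$. A regime satisfying (1) would have mean at least
$$
\tfrac45\cdot\tfrac58+\tfrac8{15}\cdot\tfrac38+\tfrac83\cdot\tfrac18=\tfrac{31}{30}.
$$
So $g$ is not attainable, and $C_2(g)>B_2(g)$.

## 4. Discussion

We have characterized what a single regime can guarantee relative to the optimal curves of TIQ- and QIQ-learning. The constants describe the worst case. In a particular study, $\rho(h)$ measures how much the choice of threshold matters for a patient with history $h$, and it can be estimated from the models already fitted for TIQ-learning. Large values identify patients for whom it is most useful to ask which outcome they are aiming for.

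Two questions remain open. For nonconvex $g$, the quantity $C_K(g)$ is an explicit variational problem, but we do not have a general closed form. We also have not determined the sharp constant for mixtures of TIQ regimes alone when $K\ge3$.

## 5. Supplementary Materials

### 5.1 Proof of Lemma 2.1

Let $R_t=\prod_{s\le t}\pi_s(A_s\mid H_s)\in[0,1]$. The density of $\mathrm{pr}^\pi$ with respect to $\mathrm{pr}^R$ is $KR_T$, which gives (A).

For the other parts we use the realization weights of extensive-form games (von Stengel, 1996). Let $\mathcal R$ be the set of tuples $(R_1,\dots,R_T)$ in $L^2(\mathrm{pr}^R)^T$ such that $R_t\in[0,1]$ is a function of $(H_t,A_t)$ and
$$
\sum_aR_t(H_t,a)=K_tE^R(R_t\mid H_t)=R_{t-1},\qquad R_0=1.
$$
Every regime gives an element of $\mathcal R$. Conversely, an element of $\mathcal R$ arises from the regime $\pi_t(a\mid h)=R_t(h,a)/\sum_{a'}R_t(h,a')$, defined arbitrarily where the denominator vanishes.

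The set $\mathcal R$ is convex, closed and bounded, and hence weakly compact. Each $S^\pi(y)=KE^R\{R_T1(Y>y)\}$ is a continuous linear functional on it. Convexity gives (B), and the finite intersection property gives (C). ∎

### 5.2 Two facts about $S_\theta$

For $u\in(0,1)$ and $k=1,\dots,K$, write $\theta_k(u)=\theta(u+k-1)$. Let
$$
M_u(z)=\max\{\theta_k(u):\theta_k(u)<1/z\},
$$
where an empty maximum is zero.

Fix $z$ and write $\ell=\ell_\theta(z)$. For almost every $u$, exactly one point $v$ of $u+\mathbb Z$ lies in $(\ell-1,\ell)$. It is the largest point of that lattice in $(-\infty,K]$ at which $\theta<1/z$, so $\theta(v)=M_u(z)$. The map $u\mapsto v$ preserves Lebesgue measure. Therefore
$$
S_\theta(z)=\int_0^1M_u(z)\,du. \tag{3}
$$

The second fact is the main step. It bounds the tails of all regimes at once, using only a bound on their means.

**Lemma 5.1.** Let $W\ge0$ be a function of $Y$ that takes finitely many values and has $E^RW\le1$. There is a $\theta\in\Theta_K$ such that every regime with $E^\pi W\le1$ satisfies $\mathrm{pr}^\pi(W>z)\le S_\theta(z)$ for all $z>0$.

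*Proof.* Define finitely supported measures on $(0,\infty)$ by
$$
\Lambda\{1/w\}=Kw\,\mathrm{pr}^R(W=w),\qquad \mu\{1/w\}=w\,\mathrm{pr}^\pi(W=w),\qquad w>0.
$$
Lemma 2.1(A) gives $\mu\le\Lambda$. The total mass of $\mu$ is at most 1, and the total mass $L$ of $\Lambda$ is at most $K$.

Let $\phi$ be the nondecreasing function on $(-\infty,L]$ that vanishes on $(-\infty,0]$ and takes each value $x>0$ on an interval of length $\Lambda\{x\}$. The function $\bar\phi(\ell)=\int_{\ell-1}^\ell\phi$ is continuous and nondecreasing.

Fix $z>0$ and put $\ell=\Lambda((0,1/z))$. For $0<x<1/z$, the set $\{v<\ell:\phi(v)>x\}$ is an interval of length $\Lambda((x,1/z))$ ending at $\ell$. Its intersection with $(\ell-1,\ell)$ has length $\min\{1,\Lambda((x,1/z))\}$. Hence
$$
\begin{aligned}
\mathrm{pr}^\pi(W>z)&=\int_{(0,1/z)}x\,d\mu(x)=\int_0^{1/z}\mu((x,1/z))\,dx\\
&\le\int_0^{1/z}\min\{1,\Lambda((x,1/z))\}\,dx=\bar\phi(\ell).
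\end{aligned}
$$

Let $L'$ be the largest point of $[0,L]$ with $\bar\phi(L')\le1$, and set $\theta(v)=\phi(v-K+L')$ for $v\le K$. Then $\theta\in\Theta_K$, and $\theta$ does not depend on $\pi$. Moreover $\ell_\theta(z)=\min(\ell,L')+K-L'$, so
$$
S_\theta(z)=\bar\phi\{\min(\ell,L')\}=\min\{\bar\phi(\ell),1\}\ge\mathrm{pr}^\pi(W>z).\qquad∎
$$

### 5.3 Proof of Theorem 2.2

*Part (B).* Put $\pi^0=\pi^R$ and $\bar S=\max_{j\ge1}S^{\pi^j}$. The simplex of weights is compact, so it suffices to treat finitely many thresholds $y_1<\dots<y_I$.

Suppose that no mixture works. The minimax theorem for matrix games gives weights $w_i\ge0$ that, after rescaling, satisfy
$$
\max_{0\le j\le J}\sum_iw_iS^{\pi^j}(y_i)\le1<\sum_iw_i\,g\{\bar S(y_i)\}. \tag{4}
$$
Let $W=\sum_iw_i1(Y>y_i)$. By (4), $E^{\pi^j}W\le1$ for every $j$, including $j=0$. Take $\theta$ from Lemma 5.1.

Put $z_0=0$ and $z_i=w_1+\dots+w_i$. For $z_{i-1}<z<z_i$, the events $\{W>z\}$ and $\{Y>y_i\}$ coincide, so $\bar S(y_i)\le S_\theta(z)$. Consequently
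$$
\sum_iw_i\,g\{\bar S(y_i)\}\le\int_0^\infty g\{S_\theta(z)\}\,dz\le C_K(g)\le1,
$$
which contradicts (4).

*Part (A), sufficiency.* Given finitely many thresholds, apply (B) to the TIQ regimes at those thresholds. Lemma 2.1(B) gives a regime satisfying (1) there. Lemma 2.1(C) then gives one satisfying (1) everywhere.

*Part (A), necessity.* Fix $\theta\in\Theta_K$ and put $b(u)=\theta_K(u)$, so that $\int_0^1b\le1$. Let $X_1$ have density $b$ on $(0,1)$, with the remaining mass at 0. Let all later covariates be constant, and number the treatment sequences $1,\dots,K$.

If $X_1=u\in(0,1)$, sequence $k$ is given and $\theta_k(u)>0$, let $Y=1/\theta_k(u)$ with probability $\theta_k(u)/b(u)$. In all other cases let $Y=0$.

The conditional mean of $Y$ given $X_1=u$ is at most $1/b(u)$ under every sequence. Hence $E^\pi Y\le1$ for all $\pi$. The largest conditional probability of exceeding $z>0$ is $M_u(z)/b(u)$, so (3) gives $S^*(z)=S_\theta(z)$. If $\pi$ satisfies (1), then
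$$
1\ge E^\pi Y=\int_0^\infty S^\pi(z)\,dz\ge\int_0^\infty g\{S_\theta(z)\}\,dz.
$$
Taking the supremum over $\theta$ gives $C_K(g)\le1$.

*Part (C).* If $\theta=s_k$ on $(k-1,k]$, then (3) gives
$$
g\{S_\theta(z)\}=\sum_k\{g(s_k)-g(s_{k-1})\}\,1(z<1/s_k).
$$
Integrating over $z$ shows that $C_K(g)\ge B_K(g)$.

Now let $g$ be convex and let $\theta\in\Theta_K$ be arbitrary. Because $\int_0^1b\le1$ and $g(0)=0$, Jensen's inequality and (3) give
$$
g\{S_\theta(z)\}\le\int_{\{b>0\}}b(u)\,g\{M_u(z)/b(u)\}\,du.
$$
Fix $u$ with $b(u)>0$ and put $s_k=\theta_k(u)/b(u)\le1$. Then
$$
b(u)\int_0^\infty g\{M_u(z)/b(u)\}\,dz=\sum_{k:\,s_k>0}\frac{g(s_k)-g(s_{k-1})}{s_k}\le B_K(g).
$$
Integrating over $u\in(0,1)$ gives $C_K(g)\le B_K(g)$. ∎

### 5.4 Proof of Corollary 2.3

(A) The inequality $\Delta(\pi)\le\delta$ is (1) for the convex guarantee $g(s)=(s-\delta)_+$. Let $0<\delta<1$. Raising to $\delta$ any level that lies below $\delta$ does not change the sum in $B_K(g)$. Therefore
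$$
B_K(g)=\max_{\delta=s_0\le s_1\le\cdots\le s_K\le1}\ \sum_{k=1}^K\Big(1-\frac{s_{k-1}}{s_k}\Big)=K(1-\delta^{1/K}).
$$
The last equality is the arithmetic–geometric mean inequality, with equality at $s_k=\delta^{1-k/K}$. The value is at most 1 exactly when $\delta\ge\delta_K$.

(B) We show that $\Delta(\pi)\le\delta$ is equivalent to $q^\pi(\tau+\delta)\ge y^*_\tau$ for all $\tau\in(0,1-\delta)$.

Suppose $\Delta(\pi)\le\delta$. If $y<y^*_\tau$, then $S^*(y)>1-\tau$, and so $S^\pi(y)>1-\tau-\delta$. Thus $q^\pi(\tau+\delta)\ge y_\tau^*$.

Conversely, suppose $S^\pi(y)<S^*(y)-\delta$ for some $y$. Choose $\tau$ with $1-S^*(y)<\tau<1-S^\pi(y)-\delta$. Right continuity of the survival function of $\pi^y$ gives $q^\pi(\tau+\delta)\le y<q^{\pi^y}(\tau)\le y^*_\tau$.

(C) Let $\kappa_K=B_K(s\mapsto s^2)$. The sum defining it is homogeneous of degree one in the levels. Hence $\kappa_1=1$ and
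$$
\kappa_{K+1}=\max_{0\le s\le1}(\kappa_Ks+1-s^2).
$$
By induction $\kappa_K<2$, so the maximum occurs at $s=\kappa_K/2$ and equals $1+\kappa_K^2/4$. Theorem 2.2 completes the proof. ∎

### 5.5 Proof of Lemma 2.6

Replacing the second-stage rule by $\pi_2^*$ cannot lower any conditional exceedance probability. If $A_1=1$ is assigned with probability $x$, the conditional gap is then $\max\{(1-x)D_+,\,xD_-\}$. This is minimized at $x=p(h)$, with value $\rho(h)\le(D_++D_-)/4$.

For $y<y'$, the quantity $d(h,y)-d(h,y')$ is a difference of two probabilities of the interval $(y,y']$. Therefore
$$
|d(h,y)-d(h,y')|\le1. \tag{5}
$$
It follows that $D_++D_-\le1$ and $\rho(h)\le1/4$. The marginal bound holds because $S^*(y)=E\max_aS_a(y\mid H_1)$. ∎

### 5.6 Proof of Theorem 2.7

(A) There is one binary decision to make. Let $h$ be the history at that decision and $d(h,y)$ the difference between the two conditional exceedance probabilities, so that (5) holds. By the minimax theorem, it suffices to show that for each probability vector $w$ on $\mathcal Y$,
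$$
\sum_{y,\lambda\in\mathcal Y}w_yw_\lambda\{S^*(y)-S^{\pi^\lambda}(y)\}\le\tfrac14.
$$
Condition on $h$, and let $U\subseteq\mathcal Y$ be the set of thresholds whose TIQ regime chooses treatment 1. By (5), the conditional sum is
$$
\sum_{y\in U,\ \lambda\notin U}w_yw_\lambda\{d(h,y)-d(h,\lambda)\}\le w(U)\{1-w(U)\}\le\tfrac14.
$$

(B) Let $\beta=1-1/K$ and $b=1/(2K^2)$. Put $s_k=\beta^{k-1}$ for $2\le k\le K$, and $s_{K+1}=0$. The only covariate is a baseline set $O$, with the following distribution.

| $O$ | Probability |
|---|---|
| $\{1\}$ | $b$ |
| $\{1,2\}$ | $1/K-b$ |
| $\{2,\dots,j+1\}$, for $2\le j\le K$ | $s_j-s_{j+1}$ |

Fix a small $\eta>0$. For each $o\in O$, one treatment sequence gives $Y=o$ with probability $1-\eta o$. Each remaining sequence, which we call null, gives $Y=K+1$ with probability $\eta$. Otherwise $Y=0$.

For $0\le\lambda<K+1$, a TIQ regime must choose the smallest $o\in O$ above $\lambda$, or a null sequence if there is no such $o$. A null sequence is available whenever it is needed, because $K\ge3$. Thus the outcome law is unique and depends only on $\lfloor\lambda\rfloor$.

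Let $w_0,\dots,w_K$ be the mixture weights on $\lambda=0,\dots,K$. For $k\ge2$ put $V_k=\sum_{i\ge k}w_is_i$. As $\eta\to0$, the relevant probabilities have the following limits.

| $y$ | Envelope | Mixture |
|---|---|---|
| $0$ | $1$ | $w_0+(1-b)w_1+V_2$ |
| $1$ | $1-b$ | $\beta w_0+(1-b)w_1+V_2$ |
| $k\in\{2,\dots,K\}$ | $s_k$ | $V_k$ |

Suppose that all the limiting differences are at most $\delta_K=\beta^K$. Then $V_k\ge s_k-\delta_K$, and we may write $V_2=\beta-\delta_K+x$ with $x\ge0$. Summation by parts gives
$$
\sum_{i\ge2}w_i=\frac{V_2}{s_2}+\sum_{k=3}^KV_k\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big)\ge\frac x\beta+1+\frac{K-2}K-\frac{\delta_K}{s_K}=\frac x\beta+\beta.
$$
Hence $w_0+w_1\le1/K-x/\beta$.

The row $y=0$ requires $w_0+w_1-bw_1\ge1/K-x$. These two inequalities force $x=0$, $w_1=0$ and $w_0=1/K$. The row $y=1$ then requires $\beta/K+\beta\ge1-b$, that is, $b\ge1/K^2$. This is a contradiction.

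By compactness of the simplex, the smallest limiting gap exceeds $\delta_K$. Convergence as $\eta\to0$ is uniform in the weights, so the same is true for small $\eta>0$. ∎

### 5.7 Proofs of Theorems 2.8 and 2.9

*Theorem 2.8.* Define $\hat\rho$ from $\hat D_\pm$ as $\rho$ is defined from $D_\pm$. We have $|\hat D_\pm-D_\pm|\le e$. Therefore the regime that uses $\hat p$ and then $\pi_2^*$ has conditional gap at most $\hat\rho+e$.

The minimax expression in Section 5.5 gives $\hat\rho\le\rho+e$. Also $\hat\rho\le1/4$, because $\hat d$ is a difference of distribution functions and so satisfies (5). This yields the first term of the bound.

Where $\mathrm{sgn}(\hat c)\ne\mathrm{sgn}(c)$, we have $|c|\le|\hat c-c|$. The additional loss at $y$ is then
$$
F_\epsilon(y-m+|c|)-F_\epsilon(y-m-|c|)\le\omega(2|\hat c-c|).
$$
The law of $H_2$ under any first-stage rule is at most twice its law under $\pi^R$. This yields the second term.

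Finally,
$$
e(h)\le2\sup_y|\hat F_\epsilon(y)-F_\epsilon(y)|+\sum_a\int|d\hat G(\cdot,\cdot\mid h,a)-dG(\cdot,\cdot\mid h,a)|,
$$
and A2 implies $\omega(x)\to0$ as $x\downarrow0$. Under A1–A3, both error terms are bounded and tend to zero in probability at each history. By Fubini's theorem and dominated convergence, their averages over a new patient are $o_p(1)$. ∎

*Theorem 2.9.* For a deterministic regime, $R_T$ is the indicator that a patient's treatments agree with it. By Section 5.1, agreement with $\pi^j$ has probability $1/K$. Given agreement, $Y$ has survival function $S^{\pi^j}$.

Massart (1990) showed that the empirical distribution function of $k$ independent and identically distributed observations has uniform error greater than $x$ with probability at most $2e^{-2kx^2}$. Apply this conditionally on each $N_j$, and also to the full sample. With probability at least $1-\alpha$, all $J+1$ estimated survival functions are uniformly within
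$$
\xi=\left[\frac{\log\{2(J+1)/\alpha\}}{2N}\right]^{1/2}
$$
of their targets.

On this event, the objective in MIX.2 is within $2\xi$ of its population version for every weight vector. By Theorem 2.2(B) and Section 5.4, the population minimum is at most $\delta_K$. The population objective at $\hat w$ is therefore at most $\delta_K+4\xi$. ∎
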